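# How Much Can a Perceptron Learn Without Forgetting? A Square Root Law for Gaussian Patterns with Rare Label Errors

Claude

*Autonomous unpublished manuscript*

**Abstract** — *Constrained steepest descent trains a perceptron without ever giving up a correctly classified pattern. We ask how far any learner can advance under this restriction when a few labels are wrong. We consider a perceptron without threshold and $P$ standard Gaussian patterns in $N$ dimensions, labelled by a teacher, with each label flipped independently with probability $\eta$. We assume that $\eta\to0$, $N^2\eta\to\infty$ and $P/N\to\infty$, and that the initial weights are independent of the data and form a limiting angle in $(0,\pi/2]$ with the teacher. We determine, with its exact constant, the largest number of patterns that can be corrected without forgetting any. For $P\gg N/\sqrt\eta$ it is asymptotic to $N\sqrt{3/\eta}$, however large the training set. With small degeneracy-lifting offsets, constrained steepest descent attains the optimum within a constant factor. Its final generalization error is of order $\min\{1,\eta P^2/N^2\}$, up to a vanishing additive term. In this regime it therefore learns the teacher if and only if $P\ll N/\sqrt\eta$.*

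**Keywords** — Perceptron, feasible directions, label noise, forgetting, Gaussian comparison inequalities.

## 1 INTRODUCTION

It is often desirable that training should correct old mistakes without creating new ones. This requirement appears in work on backward compatible model updates (Bansal et al., 2019; Yan et al., 2021), where the effect of noise has been studied experimentally (Srivastava et al., 2020). An early and strict form of it is built into the constrained steepest descent algorithm of Perantonis and Virvilis (2000). Their algorithm projects the negative gradient of the perceptron cost function onto the directions that preserve every correctly classified pattern.

Perantonis and Virvilis proved that the restriction is harmless for linearly separable problems. For inseparable problems they proved termination, and they observed good final hyperplanes in two benchmarks. This leaves a quantitative question, which we have not found in the literature. If a small fraction $\eta$ of the labels is wrong, how many patterns can be learned before it becomes necessary to forget one?

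There are two obvious guesses. A learner that turns straight towards the teacher corrects about $1/\eta$ patterns before it meets a mislabelled pattern that it is obliged to keep. If each of the $N$ weights could absorb one such obstacle, the answer would instead be about $N/\eta$. The classical counting argument gives a bound of the second kind. A dichotomy that changes $k$ of the initial decisions forgets nothing with probability at most $(1-\eta)^k$, and a union bound over the dichotomies counted by Cover (1965) gives $k=O(N\log(P/N)/\eta)$.

We show that for Gaussian patterns the answer lies between these guesses. Our results concern a perceptron without threshold and independent label flips, in the limit $\eta\to0$, $N^2\eta\to\infty$, $P/N\to\infty$. The initial weights are independent of the data and form a limiting angle $\phi\in(0,\pi/2]$ with the teacher. The outcome is governed by
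$$\kappa=P\sqrt\eta/N .$$
For random initial weights ($\phi=\pi/2$), the largest number of patterns that can be corrected without forgetting is asymptotic to $P\theta_*/\pi$, where
$$\frac{2\theta_*}{\sin 2\theta_*}=1+\frac{2\pi^2}{\kappa^2}. \tag{1}$$
For large $\kappa$ this is $N\sqrt{3/\eta}$. We also prove that constrained steepest descent with small offsets comes within a constant factor of this optimum. Consequently, the algorithm learns the teacher when $\kappa\to0$, and it ends with the generalization error of its initial weights when $\kappa\to\infty$. Unlike the temporary deterioration seen in sample-wise double descent (Nakkiran, 2019), this one is not repaired by further data.

The closest earlier results concern the separability of a whole random training set (Cover, 1965; Gardner, 1988; Candès & Sur, 2020). Our calculation of the optimum follows the Gaussian comparison approach to such problems (Gordon, 1985; Stojnic, 2013). The analysis of the algorithm needs more, because each pattern it learns becomes a new constraint that depends on the entire preceding path. We deal with this by an estimate that holds for all possible active sets at once. It is related to the null space arguments of compressed sensing (Rudelson & Vershynin, 2008).

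Section 2 describes the algorithm, the data and the probabilistic tools. Section 3 introduces the limiting angle. The optimum is determined in section 4, and the algorithm is analysed in section 5. Section 6 derives consequences, and section 7 summarizes.

## 2 TERMINOLOGY AND BACKGROUND

### 2.1 The Algorithm

Given inputs $x_p\in\mathbb R^N$ and labels $y_p=\pm1$, put $d_p=y_px_p$ for $p=1,\dots,P$. Training starts from a unit vector $W_0$. Degeneracies are lifted by offsets $\epsilon_p$, and we assume throughout that $0<\epsilon_p\le P^{-2}$.

At a weight vector $W$, pattern $p$ is *Bit Right* (BR) if $W\cdot d_p\ge\epsilon_p$, and *Bit Wrong* (BW) otherwise. It is *active* if equality holds. Let
$$\Delta(W)=\sum_{p\ \mathrm{BW}}d_p ,$$
and let $S(W)$ be the Euclidean projection of $\Delta(W)$ onto the cone
$$\{U:\ U\cdot d_p\ge0\text{ for all active }p\}.$$

A *run* is a path from $W_0$ with finitely many straight segments, such that:

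- no BR pattern ever becomes BW;
- each segment leaves its initial point $W$ in the direction $S(W)$;
- $S=0$ at the final point.

The algorithm of Perantonis and Virvilis (2000), continued as long as $S\ne0$, produces a run. Our results hold for all runs simultaneously, so its rule for the step length will not matter.

### 2.2 Random Patterns

The inputs are independent standard Gaussian vectors. The teacher is a unit vector $W^*$. The label $y_p$ is the sign of $W^*\cdot x_p$, flipped independently with probability $\eta$. Both $W_0$ and $W^*$ are fixed before the data are drawn. Except in section 6.3, we consider sequences of problems with
$$\eta\to0,\qquad N^2\eta\to\infty,\qquad P/N\to\infty,\qquad \angle(W_0,W^*)\to\phi\in(0,\pi/2]. \tag{2}$$

We write "w.h.p." for "with probability tending to one". For random quantities, $o(\cdot)$ and $\sim$ refer to convergence in probability, and $O_{\Pr}(\cdot)$ to boundedness in probability. The symbol $\asymp$ means equality up to constant factors, and $C$ denotes constants depending only on $\phi$. We put $x_\pm=\max(\pm x,0)$. This operation and the absolute value act on vectors componentwise, while $\|\cdot\|$ is the Euclidean norm.

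Let
$$a_p=W_0\cdot d_p,\qquad b_p=W^*\cdot d_p ,$$
and let $z_p$ be the component of $d_p$ orthogonal to $W_0$ and $W^*$. Pattern $p$ is *clean* if $b_p>0$ and *flipped* if $b_p<0$. Three facts follow directly from the model:

- The $z_p$ are standard Gaussian vectors of dimension $n=N-2$, independent of all the pairs $(a_p,b_p)$.
- In the plane of $W_0$ and $W^*$, the density of $d_p$ is the standard Gaussian density multiplied by $2(1-\eta)$ where $b_p>0$, and by $2\eta$ where $b_p<0$.
- Given $b_p$, the variable $a_p$ has density at most $C$.

A vector $W\neq0$ is *admissible* if $W\cdot d_p\ge0$ whenever $a_p>0$. Its *gain* is
$$\Gamma(W)=\#\{p:\ a_p<0<W\cdot d_p\},$$
and $\Gamma_{\max}$ is the largest gain of an admissible vector.

W.h.p. no $a_p$ lies in $[0,P^{-2}]$. In that case every point of every run is admissible, and no run corrects more than $\Gamma_{\max}$ patterns. The initial number of BW patterns is $(\phi/\pi+o(1))P$.

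### 2.3 Gaussian Inequalities

Let $Z$ be an $M\times n$ matrix and let $G\in\mathbb R^M$, $H\in\mathbb R^n$, all with independent standard Gaussian entries. We use three known results.

1. A 1-Lipschitz function of a standard Gaussian vector has variance at most one.
2. Of two bounded Gaussian processes with equal means, the one with smaller mean square increments has the smaller expected supremum. This is the Sudakov–Fernique inequality (Adler & Taylor, 2007).
3. For compact sets $\mathcal A\subset\mathbb R^n$ and $\mathcal B\subset\mathbb R^M$, a continuous function $\psi$ and a real number $c$,
$$\Pr\Big[\min_{w\in\mathcal A}\max_{u\in\mathcal B}\,\big(u\cdot Zw+\psi(w,u)\big)<c\Big]\le2\Pr\Big[\min_{w\in\mathcal A}\max_{u\in\mathcal B}\,\big(\|w\|\,G\cdot u+\|u\|\,H\cdot w+\psi(w,u)\big)\le c\Big].$$
This is Gordon's theorem in the form given by Thrampoulidis, Oymak and Hassibi (2015).

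For a standard Gaussian scalar $g$ and a vector $m\in\mathbb R^M$, define
$$q(x)=\mathbb E(g-x)_+^2,\qquad \omega(m)^2=\sum_p q(m_p).$$

**Lemma 1:** For each fixed $m$ the following hold, with error terms whose tail bounds do not depend on $m$, $M$ or $n$:

(a) $\displaystyle\max_{\|w\|\le1}\|(Zw-m)_+\|\le\omega(m)+\sqrt n+O_{\Pr}(1)$.

(b) $\displaystyle\min_{\|w\|=1}\|(Zw-m)_+\|\ge\omega(m)-\sqrt n-O_{\Pr}(1)$.

(c) $\displaystyle\min_{u\ge0,\ \|u\|=1}\big(\|Z^Tu\|+u\cdot m\big)\ge\sqrt n-\omega(m)-O_{\Pr}(1)$.

**Proof:** By the variance bound, $\|(\pm G-m)_+\|=\omega(m)+O_{\Pr}(1)$ and $\|H\|=\sqrt n+O_{\Pr}(1)$.

For (a), compare $u\cdot Zw-u\cdot m$ with $G\cdot u+H\cdot w-u\cdot m$, over unit vectors $w$ and unit vectors $u\ge0$. The mean square increment of the second process exceeds that of the first by $2(1-u\cdot u')(1-w\cdot w')\ge0$. Hence the maximum of the first has mean at most $\omega(m)+\sqrt n$. This maximum is 1-Lipschitz in $Z$, and its positive part is the left side of (a).

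For (b), apply Gordon's theorem with the unit sphere as $\mathcal A$, with $\mathcal B=\{u\ge0,\|u\|\le1\}$ and with $\psi=-u\cdot m$. The auxiliary value is at least $\|(G-m)_+\|-\|H\|$.

For (c), apply it to $Z^T$, minimizing over unit $u\ge0$ and maximizing over unit $w$, with $\psi=u\cdot m$. The auxiliary value is at least $\|H\|-\|(-G-m)_+\|$. ∎

We shall apply the lemma conditionally on the pairs $(a_p,b_p)$, taking some or all of the $z_p$ as rows of $Z$. Part (b) will be used in the following form:
$$\text{if }\omega(m)^2\ge(1+\delta)N\text{ for a fixed }\delta>0,\text{ then w.h.p. no unit }w\text{ satisfies }m+Zw\ge0. \tag{3}$$

## 3 THE LIMITING ANGLE

For $w$ orthogonal to $W_0$ and $W^*$, write
$$V(t,w)=W_0+tW^*+w,\qquad\text{so that}\qquad V(t,w)\cdot d_p=a_p+tb_p+z_p\cdot w .$$
The parameter $t$ measures progress towards the teacher, and $w$ is a transverse correction. For $t>0$, the angle $\theta=\theta(t)$ between $W_0$ and $V(t,0)$ satisfies
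$$t=\frac{\sin\theta}{\sin(\phi-\theta)},\qquad \|V(t,0)\|=\frac{t\sin\phi}{\sin\theta}. \tag{4}$$
We define $\theta(t)$ by eqn (4) with the limiting angle $\phi$. For bounded $t$, using the actual angle would change our formulas only by factors $1+o(1)$.

An informal count explains the square root. To gain $\Gamma\asymp Pt$ patterns, the learner must keep about $\eta\Gamma$ flipped patterns that the rotation would otherwise lose. This takes a correction of size $\|w\|\approx t\sqrt{\eta\Gamma/N}$. The correction in turn endangers about $P\|w\|^2/t\approx\eta\Gamma^2/N$ clean patterns, and only about $N$ of these can be protected. Hence $\Gamma\approx N/\sqrt\eta$.

The exact balance involves the function $h\ge0$ given by
$$h(t)^2=\frac{t\sin\phi\,(\theta-\sin\theta\cos\theta)}{2\pi^2\sin^2\theta}=\frac{\sin\phi}{2\pi^2}\cdot\frac{\theta/\sin\theta-\cos\theta}{\sin(\phi-\theta)} . \tag{5}$$
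The second expression shows that $h$ increases strictly from $0$ to $\infty$. Define $t_*$ and the *limiting angle* $\theta_*$ by
$$\kappa\,h(t_*)=1,\qquad\theta_*=\theta(t_*). \tag{6}$$
For $\phi=\pi/2$ this is eqn (1).

Since $\|V(t,0)\|\asymp1+t$ and $\theta-\sin\theta\cos\theta\asymp\theta^3$, we have
$$\theta(t)\asymp\min(t,1),\qquad\phi-\theta(t)\asymp\frac1{1+t},\qquad h(t)^2\asymp t\min(t,1), \tag{7}$$
with constants depending only on $\phi$. Therefore $t_*\asymp\max(\kappa^{-1},\kappa^{-2})$. Moreover, $h(t)\sim\theta(t)/(\sqrt3\,\pi)$ as $t\to0$, and so
$$P\theta_*/\pi\sim N\sqrt{3/\eta}\qquad\text{as }\kappa\to\infty. \tag{8}$$

## 4 PROOF OF THE SQUARE ROOT LAW

In this section we establish two facts. The gain of a vector $V(t,w)$ with small $w$ is determined by $t$, and admissible vectors exist up to $t\approx t_*$ and no further. We call the set $\{V(t',w):|t'|\le t,\ \|w\|\le s\}$ the *box* $(t,s)$. The numbers $t$ and $s$ are deterministic and may vary along the sequence (2).

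### 4.1 Counting the Gain

The first lemma says that a small transverse correction changes few decisions, even if it is chosen after the data are seen.

**Lemma 2:** Let $t$ be bounded, $s/t\to0$ and $Pt/N\to\infty$. Then w.h.p.:

(a) Every vector in the box $(t,s)$ has gain at most $(1+o(1))P\theta(t)/\pi$.

(b) For every $w$ with $\|w\|\le s$, at least $(1-o(1))P\theta(t)/\pi$ patterns satisfy $a_p<0$ and $V(t,w)\cdot d_p>s$.

(c) No vector $V(-t,w)$ with $\|w\|\le s$ is admissible.

**Proof:** Let $m_p$ be any one of $a_p+t|b_p|$, $a_p+tb_p$ and $a_p-tb_p$. We first show that
$$\max_{\|w\|\le s}\#\{p:\ |m_p|\le s+|z_p\cdot w|\}=O_{\Pr}(Ps+N)=o(Pt). \tag{9}$$
The variable $m_p$ has bounded density. Hence the number of patterns with $|m_p|\le4s$ is $O_{\Pr}(Ps)$, and so is $\omega(|m|/2s)^2$. Every other pattern counted in eqn (9) satisfies $|z_p\cdot w|/s-|m_p|/2s\ge1$. By Lemma 1(a), applied to $w/s$ and $-w/s$, there are at most $2\big(\omega(|m|/2s)+\sqrt n+O_{\Pr}(1)\big)^2$ of these. This proves eqn (9).

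The event $a_p<0<a_p+tb_p$ is a wedge of angle $\theta(t)$ on the clean side. It therefore contains $(1+o(1))P\theta(t)/\pi$ patterns, and eqn (9) gives (b).

A pattern gained by a vector of the box has $a_p<0$ and $a_p+t|b_p|\ge-|z_p\cdot w|$. So it lies in that wedge, or is a flipped pattern with $|a_p|\le t|b_p|$, or is counted in eqn (9). There are $O_{\Pr}(\eta Pt)$ patterns of the second kind, and (a) follows.

Finally, the wedge $a_p-tb_p<0<a_p$ contains $\asymp Pt$ patterns. By eqn (9), $V(-t,w)$ misclassifies most of them, which proves (c). ∎

### 4.2 Clean and Flipped Constraints

To use Lemma 1 we need the contributions of clean and flipped patterns to $\omega^2$. With $m_p=a_p+tb_p$, put
$$K(t,s)=\sum_{a_p>0,\ b_p>0}q(m_p/s),\qquad F(t,s)=\sum_{a_p>0,\ b_p<0}q(m_p/s).$$
Let $F^-(t,s)$ be the part of $F(t,s)$ that comes from patterns with $m_p<0$. The two contributions will balance at the value $s_0=s_0(t)$ defined by
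$$s_0^2=4\pi\,t\,h(t)\sqrt\eta\,\sin\phi .$$
For bounded $t$ we have $s_0\asymp t\eta^{1/4}$.

**Lemma 3:** Let $t$ be bounded.

(a) If $s/t\to0$ and $Ps^2/t\to\infty$, then $K(t,s)\sim\dfrac{Ps^2}{8\pi t\sin\phi}$.

(b) If $Pt\asymp N/\sqrt\eta$ and $\sigma>0$ is fixed, then
$$K(t,\sigma s_0)\sim\frac{N\kappa h(t)}2\,\sigma^2,\qquad F(t,\sigma s_0)\sim F^-(t,\sigma s_0)\sim\frac{N\kappa h(t)}2\,\sigma^{-2}.$$

**Proof:** The density of $(a_p,b_p)$ is bounded, and its value at the origin, approached from the clean side, tends to $1/(\pi\sin\phi)$. Substituting $a=s\alpha$ and $b=s\beta/t$, we obtain by dominated convergence
$$\mathbb EK\sim\frac{Ps^2}{\pi t\sin\phi}\int_0^\infty\!\!\int_0^\infty q(\alpha+\beta)\,d\alpha\,d\beta .$$
The integral equals $\int_0^\infty xq(x)\,dx=\mathbb Eg_+^4/12=1/8$. The terms of $K$ are independent and lie in $[0,1]$, and $\mathbb EK\to\infty$. Chebyshev's inequality gives (a). The first formula of (b) is a special case, because $N\kappa=P\sqrt\eta$.

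For the flipped patterns, consider $R=\sum_{a_p>0}(m_p)_-^2$. The region $m_p<0<a_p$ is a wedge of angle $\theta$ on the flipped side. In polar coordinates, using eqns (4) and (5),
$$\mathbb ER\sim\frac{\eta P}{\pi}\,\|V(t,0)\|^2\int_0^\infty r^3e^{-r^2/2}dr\int_0^\theta\sin^2\psi\,d\psi\ \sim\ 2\pi\eta P\,t\,h(t)^2\sin\phi .$$
This is of order $\eta Pt^3$. The same calculation with fourth powers gives $\operatorname{Var}R=O(\eta Pt^5)$. Since $\eta Pt\asymp N\sqrt\eta\to\infty$, we have $R\sim\mathbb ER$, and thus
$$\frac{R}{(\sigma s_0)^2}\sim\frac{N\kappa h(t)}{2\sigma^2}\asymp N .$$

For $x<0$ we have $0\le q(x)-x^2\le1$, and $q$ is integrable on $(0,\infty)$. Hence $F$ and $F^-$ exceed $R/(\sigma s_0)^2$ by nonnegative amounts of mean $O(\eta P(t+s_0))=o(N)$. ∎

The clean patterns alone prevent the transverse correction from becoming large.

**Lemma 4:** Let $t$ be bounded, $s/t\to0$ and $Ps^2\ge16\pi Nt\sin\phi$. Then w.h.p. no vector $V(t',w)$ with $t'\le t$ and $\|w\|=s$ is admissible.

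**Proof:** Such a vector would satisfy $(a_p+tb_p)/s+z_p\cdot w/s\ge0$ for all patterns with $a_p>0$ and $b_p>0$. By Lemma 3(a), $K(t,s)\ge(2-o(1))N$, so this is excluded by (3). ∎

### 4.3 The Largest Gain

**Theorem 1:** Under assumptions (2),
$$\Gamma_{\max}\sim P\theta_*/\pi .$$
In particular, $\Gamma_{\max}\sim N\sqrt{3/\eta}$ if $\kappa\to\infty$.

**Proof:** By passing to subsequences we may assume that $\kappa$ has a limit in $[0,\infty]$. If the limit is zero, then $\theta_*\to\phi$. The upper bound is then given by the initial number of BW patterns. The lower bound follows from Theorem 2 below, whose proof does not use the present theorem.

Suppose that the limit is positive or infinite. Then $t_*$ is bounded and $Pt_*\asymp N/\sqrt\eta$. Fix a small $\delta>0$ and put $t_\pm=(1\pm\delta)t_*$. The numbers $\kappa h(t_\pm)$ converge to limits $L_-<1<L_+$. For a finite limit of $\kappa$ this follows from the strict monotonicity of $h$, and for $\kappa\to\infty$ we have $L_\pm=1\pm\delta$.

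*Lower bound.* Take $t=t_-$ and $s=s_0(t)$, and use the rows with $a_p>0$. By Lemma 3(b),
$$\omega(m/s)^2=K(t,s)+F(t,s)\sim L_-N .$$
Lemma 1(c) shows that w.h.p. $s\|Z^Tu\|+u\cdot m>0$ for every nonzero $u\ge0$. By the minimax theorem, with $u$ ranging over the probability simplex, some $w$ with $\|w\|\le s$ satisfies $m+Zw>0$. Thus $V(t_-,w)$ is admissible. By Lemma 2(b), its gain is at least $(1-o(1))P\theta(t_-)/\pi$.

*Upper bound.* Take $t=t_+$ and $s_0=s_0(t)$. We show that w.h.p. the boundary of the box $(t,2s_0)$ contains no admissible vector. Lemma 2(c) excludes the face $t'=-t$. Lemma 4 excludes the face $\|w\|=2s_0$, since eventually $\kappa h(t)\ge1$.

For the face $t'=t$, fix a grid $1/2=\sigma_0<\dots<\sigma_J=2$ whose successive ratios are less than $L_+$. Suppose that $V(t,w)$ is admissible and that $\sigma_js_0\le\|w\|\le\sigma_{j+1}s_0$. Among the patterns with $a_p>0$, keep the clean ones and those with $m_p<0$, and define
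$$m^{(j)}_p=\begin{cases}m_p/(\sigma_js_0)&\text{if }b_p>0,\\ m_p/(\sigma_{j+1}s_0)&\text{if }m_p<0.\end{cases}$$
In both cases $m_p^{(j)}\ge m_p/\|w\|$, and therefore $m^{(j)}+Zw/\|w\|\ge0$. On the other hand, Lemma 3(b) gives
$$\frac{\omega(m^{(j)})^2}{N}\to\frac{L_+}2\big(\sigma_j^2+\sigma_{j+1}^{-2}\big)\ge L_+\frac{\sigma_j}{\sigma_{j+1}}>1 .$$
So (3) excludes each of these finitely many ranges of $\|w\|$.

For $0<\|w\|\le s_0/2$ we use only the patterns with $m_p<0<a_p$, with entries $2m_p/s_0$. Then $\omega^2\sim2L_+N$, and (3) applies again. The existence of these patterns also excludes $w=0$.

The admissible vectors, together with the origin, form a convex cone that contains the centre $W_0$ of the box and does not contain $-W_0$. Suppose that some admissible $W$ were not a positive multiple of a vector of the box. Then the segment from $W_0$ to $W$ would contain a positive multiple of a boundary point, which we have excluded. Lemma 2(a) now gives $\Gamma_{\max}\le(1+o(1))P\theta(t_+)/\pi$.

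Letting $\delta\to0$ proves the first assertion, and eqn (8) gives the second. ∎

## 5 PERFORMANCE OF THE ALGORITHM

Theorem 1 bounds every run from above. A run might still stop much earlier, since it must also keep the patterns that it learns on the way. In this section we show that the resulting loss is at most a constant factor.

### 5.1 Feasible Directions

The following lemma provides, at every point of a box, a feasible direction that points almost exactly at the teacher. It makes no distinction between patterns that were right initially and patterns that were learned later. Thus no knowledge of the preceding path is needed.

**Lemma 5:** There is a constant $c_1\in(0,1)$, depending only on $\phi$, with the following property. Let $t$ be bounded, with
$$Pt/N\to\infty,\qquad\kappa^2\,t\min(t,1)\le c_1^2, \tag{10}$$
and put $s=\sqrt{c_1Nt/P}$ and $\tau=t/s$. Then $\tau\to\infty$. Moreover, w.h.p., for every $V$ in the box $(t,s)$ there is a vector $v$ with $\|v\|\le15/\tau$ such that
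$$(W^*+v)\cdot d_p\ge0\quad\text{for all }p\text{ with }|V\cdot d_p|\le s/\sqrt P .$$

**Proof:** We have $\tau^2=Pt/(c_1N)\to\infty$. By (10), $\kappa t$ is bounded, so $\tau^2=\kappa t/(c_1\sqrt\eta)=o(N)$. Define
$$k_p=\frac{|a_p|}s+\tau|b_p|,\qquad r_p=\Big(4\tau(b_p)_--\frac{|a_p|}{4s}\Big)_+ .$$
The density of $(a_p,b_p)$ is bounded, so
$$\mathbb E\,\omega(k/20)^2\le CPs/\tau=Cc_1N .$$
Next, $r_p\le4\tau|b_p|$, and $r_p>0$ only for flipped patterns with $|a_p|<16t|b_p|$. Hence
$$\mathbb E\sum_pr_p^2\le C\eta P\tau^2\min(t,1)\le Cc_1N,\qquad\mathbb E\sum_pr_p^4\le C\eta P\tau^4\min(t,1)=o(N^2).$$
If $c_1$ is small enough, Chebyshev's inequality shows that w.h.p.
$$\omega(k/4)\le\omega(k/20)\le\sqrt N/4,\qquad\|r\|\le\sqrt N/4 . \tag{11}$$

Let $Z$ have all the $z_p$ as rows. By (11) and Lemma 1(a), applied to both signs of $w$, w.h.p.
$$\big\|\big(|Zw|/s-k/4\big)_+\big\|\le2\sqrt N\qquad\text{for all }\|w\|\le s. \tag{12}$$
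By (11) and Lemma 1(c), w.h.p.
$$\|Z^Tu\|\ge\big(\tfrac34-o(1)\big)\sqrt N-\frac{u\cdot k}{20}\qquad\text{for all unit }u\ge0. \tag{13}$$

The rest of the proof is deterministic. Let $V=V(t',w)$ lie in the box, and let $A$ be the set of patterns with $|V\cdot d_p|\le s/\sqrt P$. For $p\in A$ we have $|a_p|\le t|b_p|+|z_p\cdot w|+s/\sqrt P$, and so
$$k_p\le2\tau|b_p|+|z_p\cdot w|/s+P^{-1/2}. \tag{14}$$

Let $u\ge0$ be a unit vector supported on $A$, and suppose that $u\cdot b<0$. Then $u\cdot|b|\le2u\cdot b_-$. Also $4\tau b_-\le r+k/4$, by the definition of $r$. Multiplying (14) by $u_p$, summing, and using (11) and (12), we find
$$u\cdot k\le\Big(\frac{\sqrt N}4+\frac{u\cdot k}4\Big)+\Big(2\sqrt N+\frac{u\cdot k}4\Big)+1 .$$
Thus $u\cdot k\le5\sqrt N$ for large $N$, and (13) gives $\|Z^Tu\|\ge\sqrt N/3$. It follows that
$$-u\cdot b\le\frac{u\cdot k}\tau\le\frac{5\sqrt N}\tau\le\frac{15}\tau\|Z^Tu\| .$$

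The inequality $u\cdot b+(15/\tau)\|Z^Tu\|\ge0$ is trivial when $u\cdot b\ge0$, so it holds for every $u\ge0$ supported on $A$. By the minimax theorem, some transverse vector $v$ with $\|v\|\le15/\tau$ satisfies $b_p+z_p\cdot v\ge0$ for all $p\in A$. ∎

### 5.2 The Gain of a Run

A run cannot stop where Lemma 5 supplies a feasible descent direction. It remains to check that it cannot evade the lemma by shrinking the weights to the scale of the offsets.

**Theorem 2:** There is a constant $c>0$, depending only on $\phi$, with the following property. Under assumptions (2), and with $0<\epsilon_p\le P^{-2}$, w.h.p. every run corrects between
$$(1-o(1))\,P\theta(ct_*)/\pi\qquad\text{and}\qquad(1+o(1))\,P\theta(t_*)/\pi$$
patterns. Both bounds are of order $\min\{P,\ N/\sqrt\eta\}$.

**Proof:** The upper bound is that of Theorem 1, and the last assertion follows from (7). We prove the lower bound without using Theorem 1.

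Let $t$ satisfy (10), with $t\le T$ for a constant $T$. Let $s$ be as in Lemma 5, and put $t_1=c_1t/(16\pi)$. Lemmas 2 and 4 then apply to the box $(t_1,s)$. We claim that w.h.p. every run corrects at least $(1-o(1))P\theta(t_1)/\pi$ patterns.

Fix $\delta>0$ with $\phi-\theta(t_1)\ge2\pi\delta$. A run that ends with fewer than $\delta P$ BW patterns satisfies the claim. We therefore consider a run that always has at least $\delta P$ of them.

W.h.p. at most $\delta P/2$ patterns have $b_p<\delta/4$, and $\sum_p(b_p)_-=o(P)$. The matrix with rows $d_p$ has the same singular values as the Gaussian input matrix, so w.h.p. its norm is at most $2\sqrt P$. Along the whole run we thus have
$$\Delta\cdot W^*\ge\delta^2P/10,\qquad\|\Delta\|\le2P . \tag{15}$$

Put $\mu=\delta^2/40$ and $\rho_0=\mu/(4(2+T))$. Consider the open set
$$\Omega=\{\rho V(t',w):\ \rho>\rho_0,\ |t'|<t_1,\ \|w\|<s\},$$
which contains $W_0$. Eventually $s\ge N/P$, and so $\epsilon_p/\rho_0\le s/\sqrt P$. Lemma 5 therefore covers all the active patterns at any point of $\Omega$. It gives a feasible direction $W^*+v$ with $\|v\|\le15/\tau$.

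Since $S$ is the projection of $\Delta$ onto the feasible cone, we have $(\Delta-S)\cdot(W^*+v)\le0$, and both $\|S\|$ and $\|\Delta-S\|$ are at most $\|\Delta\|$. With (15) this yields
$$S\cdot W^*\ge\Delta\cdot W^*-\|\Delta\|\,\|v\|\ge\mu\|\Delta\|\ge\mu\|S\| . \tag{16}$$
In particular $S\ne0$ in $\Omega$, so the run must leave $\Omega$.

Let $W=\rho V(t',w)$ be the first exit point, reached after a path of length $\ell$. Every segment used so far began in $\Omega$, so (16) gives $W\cdot W^*\ge\mu\ell-o(1)$. Also $\|W\|\ge1-\ell$. Together these imply $\|W\|\ge\mu/3$. Since $\|W\|\le\rho(2+T)$, we conclude that $\rho>\rho_0$.

The vector $W$ is admissible. Lemma 4 rules out $\|w\|=s$, and Lemma 2(c) rules out $t'=-t_1$. Hence $t'=t_1$. By Lemma 2(b), at least $(1-o(1))P\theta(t_1)/\pi$ initially BW patterns satisfy $W\cdot d_p>\rho s\ge\epsilon_p$. They remain BR until the end of the run, and the claim is proved.

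Finally, pass to a subsequence along which $\kappa$ has a limit. If the limit is positive or infinite, (6) and (7) show that $t=c_2t_*$ is bounded and satisfies (10), for a small constant $c_2$ depending only on $\phi$. This gives the lower bound with $c=c_1c_2/(16\pi)$. If $\kappa\to0$, every fixed $t$ satisfies (10). Taking $t$ arbitrarily large shows that every run corrects $(1-o(1))P\phi/\pi$ patterns. ∎

## 6 CONSEQUENCES

### 6.1 Generalization Ability

Let $e(W)=\angle(W,W^*)/\pi$ be the probability that $W$ and the teacher disagree on a new input.

**Corollary:** Under the assumptions of Theorem 2, the smallest generalization error of an admissible vector is $(\phi-\theta_*)/\pi+o(1)$. Moreover, w.h.p. the final point $W$ of every run satisfies
$$C^{-1}\min(\kappa^2,1)-o(1)\le e(W)\le C\min(\kappa^2,1)+o(1).$$
Thus $e(W)\to0$ if and only if $\kappa\to0$. If $\kappa\to\infty$, then $e(W)-e(W_0)\to0$.

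**Proof:** Since $P/N\to\infty$ and $\eta\to0$, the fraction of patterns with $W\cdot d_p\le0$ is $e(W)+o(1)$, uniformly over $W\ne0$ (Vapnik & Chervonenkis, 1971). Almost surely fewer than $N$ patterns have $W\cdot d_p=0$. For admissible $W$ it follows that
$$e(W)=\phi/\pi-\Gamma(W)/P+o(1).$$
Now apply Theorems 1 and 2. By (7), both $\phi-\theta(t_*)$ and $\phi-\theta(ct_*)$ are of order $\min(\kappa^2,1)$, and $\theta_*\to0$ when $\kappa\to\infty$. ∎

Table 1 gives some values for random initial weights.

**Table 1:** Smallest limiting generalization error attainable without forgetting, computed from eqn (1).

| $\kappa=P\sqrt\eta/N$ | 0.64 | 1.56 | 2.45 | 5.88 | 16.9 |
|---|---|---|---|---|---|
| Error | 1% | 5% | 10% | 25% | 40% |

### 6.2 Linear Inseparability

The range in which the algorithm succeeds includes inseparable problems. Indeed, suppose that $\eta P\to\infty$ and $P\gg N\eta^{-1/3}$. W.h.p. neither $W^*$ nor $-W^*$ separates the patterns, so a separating vector can be scaled to the form $\sigma W^*+w$, with $w$ a unit vector orthogonal to $W^*$.

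We apply (3) in dimension $N-1$, with $m_p=\eta^{-1/3}b_p$. For $\sigma\le\eta^{-1/3}$ we use the clean patterns, and for $\sigma\ge\eta^{-1/3}$ the flipped ones. In each case $m_p\ge\sigma b_p$ and $\omega(m)^2\asymp P\eta^{1/3}\gg N$. Hence w.h.p. no separating vector exists.

Therefore, when $\eta P\to\infty$ and
$$N\eta^{-1/3}\ll P\ll N\eta^{-1/2},$$
the algorithm both detects inseparability and returns a hyperplane of vanishing generalization error. Far above this range it still detects inseparability, but its hyperplane is asymptotically no better than the initial one.

### 6.3 Low Dimension

Suppose now only that $N\ge2$, that $\eta\to0$ and that the angle condition in (2) holds. Then
$$\Gamma_{\max}=O_{\Pr}\big(N/\sqrt\eta+1/\eta\big).$$
To see this, append independent Gaussian inputs on which $W_0$ and $W^*$ have zero weight. This cannot decrease $\Gamma_{\max}$. Raise the dimension in this way to $N'=N+\lceil\lambda/\sqrt\eta\rceil$, where $\lambda\to\infty$. Along a subsequence, either $P=O(N')$ or Theorem 1 applies. In both cases $\Gamma_{\max}\le CN'/\sqrt\eta$ w.h.p. The assertion follows because $\lambda$ may grow arbitrarily slowly.

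## 7 CONCLUSIONS

We have measured the cost of never giving up a correctly classified pattern. For a perceptron without threshold, Gaussian patterns and independent label flips, in the regime (2), we have shown that:

- the largest possible gain is asymptotic to $P\theta_*/\pi$, which saturates at $N\sqrt{3/\eta}$;
- constrained steepest descent with small offsets attains this gain within a constant factor;
- the algorithm learns the teacher exactly when $P\ll N/\sqrt\eta$.

Its failure on large noisy training sets is thus caused by the restriction itself, and no other choice of search directions can remove it.

Two questions are not settled here:

- We do not know the exact constant attained by constrained steepest descent. The constraints that it acquires during learning may keep it below $\sqrt3$.
- Our proofs do not cover non-Gaussian inputs, or label errors concentrated near the teacher's hyperplane. In particular, they make no prediction for the real data sets studied by Perantonis and Virvilis.

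## REFERENCES

Adler, R. J., & Taylor, J. E. (2007). *Random Fields and Geometry.* New York: Springer.

Bansal, G., Nushi, B., Kamar, E., Weld, D. S., Lasecki, W. S., & Horvitz, E. (2019). Updates in human-AI teams: Understanding and addressing the performance/compatibility tradeoff. In *Proceedings of the AAAI Conference on Artificial Intelligence.*

Candès, E. J., & Sur, P. (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Annals of Statistics,* **48**, 27-42.

Cover, T. M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers,* **14**, 326-334.

Gardner, E. (1988). The space of interactions in neural network models. *Journal of Physics A,* **21**, 257-270.

Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel Journal of Mathematics,* **50**, 265-289.

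Nakkiran, P. (2019). More data can hurt for linear regression: Sample-wise double descent. arXiv:1912.07242.

Perantonis, S. J., & Virvilis, V. (2000). Efficient perceptron learning using constrained steepest descent. *Neural Networks,* **13**, 351-364.

Rudelson, M., & Vershynin, R. (2008). On sparse reconstruction from Fourier and Gaussian measurements. *Communications on Pure and Applied Mathematics,* **61**, 1025-1045.

Srivastava, M., Nushi, B., Kamar, E., Shah, S., & Horvitz, E. (2020). An empirical analysis of backward compatibility in machine learning systems. In *Proceedings of the ACM SIGKDD Conference on Knowledge Discovery and Data Mining.*

Stojnic, M. (2013). Another look at the Gardner problem. arXiv:1306.3979.

Thrampoulidis, C., Oymak, S., & Hassibi, B. (2015). Regularized linear regression: A precise analysis of the estimation error. In *Proceedings of the 28th Conference on Learning Theory* (pp. 1683-1709).

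Vapnik, V. N., & Chervonenkis, A. Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and its Applications,* **16**, 264-280.

Yan, S., Xiong, Y., Kundu, K., Yang, S., Deng, S., Wang, M., Xia, W., & Soatto, S. (2021). Positive-congruent training: Towards regression-free model updates. In *Proceedings of the IEEE/CVF Conference on Computer Vision and Pattern Recognition.*
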